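\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Optimal eigenvector conditioning to second order]{Optimal eigenvector conditioning in the\\ Frobenius norm, to second order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beltr\'an, B\'etermin, Grabner and Steinerberger showed that the least eigenvector condition number of an $n\times n$ matrix, relative to the Frobenius norm, is $3^{1/4}n/(2\sqrt\pi)+o(n)$. We prove that the error term converges to a constant. This constant is given by a variational formula and lies in $[-0.193,0]$. A two--term expansion holds for every Schatten norm with $1\le p<\infty$. For these norms the spectrum of an optimal matrix approaches, away from its edge, a single triangular lattice.
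\end{abstract}

\maketitle

\section{Introduction and Results}
Let $(\lambda,x)$ be an eigenpair of $A\in\C^{n\times n}$, $n\ge2$. In an orthonormal basis whose first vector is parallel to $x$, the matrix and the condition number of $x$ (see \cite{VanLoan}) read
\[
\begin{pmatrix}\lambda&w^H\\0&B\end{pmatrix}\qquad\text{and}\qquad
\kappa_x(A)=\frac1{\smin(B-\lambda\,\Id)} .
\]
We measure perturbations relative to the Schatten norm $\|A\|_p$, the $\ell^p$ norm of the singular values. The Frobenius norm is the case $p=2$. Put
\[
\kappa_{\max,p}(A)=\|A\|_p\max_x\kappa_x(A),\qquad K_p(n)=\min_{A\ne0}\kappa_{\max,p}(A).
\]
Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS} proved that
\[
K_2(n)=\frac{3^{1/4}}{2\sqrt\pi}\,n+o(n),\qquad K_\infty(n)=\frac{3^{1/4}}{\sqrt{2\pi}}\sqrt n+o(\sqrt n).
\]
Both leading terms are attained by the diagonal matrix $T_n$ whose entries are $n$ points of smallest modulus in $\Z+e^{i\pi/3}\Z$. They raised the following question.

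\begin{problem}
What are the lower order terms, and what do the extremal spectra look like?
\end{problem}

For $p=2$ this amounts to packing $n$ equal discs with least second moment. In that form the leading term goes back to Graham and Sloane \cite{GS}, who conjectured that for $n\neq4$ all optimal packings lie in a triangular lattice. Chow \cite{Chow} studied the problem within the lattice, and the unrestricted case $n=6$ was settled recently in \cite{AH}. For large $n$, the best error terms that we know of come from Oler's inequality \cite{Oler}: a disc of radius $r$ contains at most $2\pi r^2/\sqrt3+\pi r+1$ points at mutual distance at least $1$. It leads to errors $O(\sqrt n)$ for $K_2(n)$ and $O(1)$ for $K_\infty(n)$.

We show that the error for $K_2(n)$ is bounded and has a limit, which is determined by a problem in a half--plane. A \emph{packing} is a subset of $\C$ whose points are at mutual distance at least $1$. A \emph{lattice} will always be a set $z+e^{i\theta}(\Z+e^{i\pi/3}\Z)$, and $\theta$ (modulo $\pi/3$) is its \emph{orientation}. Write $y(z)=\im z$, $y_+=\max(y,0)$ and
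\[
Q_L=\{z:\ 0<\re z<L,\ |\im z|<L\}.
\]
Define
\[
g_L(\theta)=\sup\Big(\sum_{Y\cap Q_L}y_+-\sum_{\Lambda\cap Q_L}y_+\Big),\qquad
\gamma=\limsup_{L\to\infty}\frac3\pi\int_0^{\pi/3}\frac{g_L(\theta)}L\,d\theta,
\]
where $\Lambda$ runs over the lattices of orientation $\theta$ and $Y$ over the packings that agree with $\Lambda$ outside $Q_L$. (Rotating a pair $\Lambda,Y$ slightly shows that $g_L$ is lower semicontinuous, hence measurable.) Thus $\gamma$ is the mean gain, per unit length, from rearranging a lattice along a straight edge.

\begin{thm}\label{thm:main}
We have $0\le\gamma\le1/(14\sqrt3)$. For every fixed $1\le p<\infty$, as $n\to\infty$,
\begin{equation}\label{eq:main}
K_p(n)=\Big(\frac2{p+2}\Big)^{1/p}\frac{3^{1/4}}{\sqrt{2\pi}}\;n^{\frac12+\frac1p}
\Big(1-\frac{\pi(p+2)\gamma}n+o\Big(\frac1n\Big)\Big).
\end{equation}
In the Frobenius norm,
\begin{equation}\label{eq:frob}
K_2(n)=\frac{3^{1/4}}{2\sqrt\pi}\,(n-4\pi\gamma)+o(1),\qquad
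\kappa_{\max,2}(T_n)=\frac{3^{1/4}}{2\sqrt\pi}\,n+O(n^{-1/4}),
\end{equation}
and for every $n\ge2$,
\begin{equation}\label{eq:alln}
K_2(n)^2\ge\frac{\sqrt3}{4\pi}\,n^2-\frac n7 .
\end{equation}
\end{thm}

In particular, for large $n$ no matrix improves on the Frobenius conditioning of $T_n$ by as much as $0.193$.

The second result describes the extremal spectra. Two sets are \emph{$\delta$--close in $S$} if every point of either set that lies in $S$ is within $\delta$ of the other set. We write $B(z,r)$ for the open disc, and $\rho=2/\sqrt3$ for the density of a lattice.

\begin{thm}\label{thm:structure}
Fix $1\le p<\infty$ and $0<\varepsilon<1$. Let $A_n\in\C^{n\times n}$ satisfy $\kappa_{\max,p}(A_n)\le(1+o(1/n))K_p(n)$, and scale $A_n$ so that the least distance between its eigenvalues is $1$. Then there are lattices $\Lambda_n$ such that the spectrum of $A_n$ and $\Lambda_n$ are $o(n^{-1/2})$--close in $B\big(0,(1-\varepsilon)\sqrt{n/(\pi\rho)}\,\big)$.
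\end{thm}

We do not determine the value of $\gamma$. The Graham--Sloane conjecture would imply $\gamma=0$, by \eqref{eq:lattice} below. Our method also gives no second term for the operator norm. The Theorems come from two statements about packings.

\begin{proposition}\label{prop:explicit}
Every packing $X$ with $n$ points satisfies
\[
\sum_{x\in X}|x|^2\ge\frac{\sqrt3}{4\pi}\,n^2-\frac n7 .
\]
\end{proposition}

\begin{proposition}\label{prop:surface}
Fix $1\le p<\infty$, let $f_R(z)=(R^p-|z|^p)_+/(pR^{p-1})$, and let $F(R)$ be the maximum of $\sum_Xf_R$ over all packings $X$. Then, as $R\to\infty$,
\[
F(R)=\rho\int f_R+2\pi\gamma R+o(R),\qquad\text{where}\quad\int f_R=\frac{\pi R^3}{p+2}.
\]
If packings $X_R$ satisfy $\sum_{X_R}f_R\ge F(R)-o(R)$ along a sequence $R\to\infty$, then for each fixed $0<\varepsilon<1$ they are $o(1/R)$--close to lattices in $B(0,(1-\varepsilon)R)$.
\end{proposition}

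The decomposition of a Voronoi cell that opens the proof of Lemma~\ref{lem:cell} is classical, see \cite{Toth}. Reference lattices and rigidity estimates were used for crystallization by Theil \cite{Theil}. The local orientation is treated as a function of bounded variation in \cite{DNP}, and surface energies are defined by cell problems in \cite{FKS}, in both cases for sticky discs. In our problem the cost of cutting a configuration grows with the distance to its edge. Lemmas~\ref{lem:rigid} and~\ref{lem:compare} deal with this difficulty.

\section{Proofs}
In \S\ref{sec:thm} we deduce the Theorems from the Propositions. A lemma on Voronoi cells (\S\ref{sec:cell}) yields Proposition~\ref{prop:explicit} in \S\ref{sec:explicit}. Three further lemmas prepare the proof of Proposition~\ref{prop:surface} in \S\ref{sec:surface}. The letter $C$ denotes constants that may change from line to line and may depend on $p$. We write $|S|$ for area and $u\cdot v$ for the scalar product of $\C\equiv\R^2$.

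\subsection{Proof of the Theorems}\label{sec:thm}
\begin{proof}
Let $z_1,\dots,z_n$ be the eigenvalues of $A$. For $\lambda=z_i$ the matrix $B-\lambda\,\Id$ has the eigenvalues $z_j-z_i$, $j\ne i$, so $\smin(B-\lambda\,\Id)\le\min_{j\ne i}|z_j-z_i|$. Weyl's inequality gives $\|A\|_p^p\ge\sum|z_i|^p$. Both bounds are equalities for diagonal matrices. Hence, as in \cite{BBGS},
\begin{equation}\label{eq:reduce}
\kappa_{\max,p}(A)\ge\frac{(\sum|z_i|^p)^{1/p}}{\min_{i\ne j}|z_i-z_j|},\qquad K_p(n)^p=\min_X\sum_{x\in X}|x|^p,
\end{equation}
where $X$ runs over packings with $n$ points. So \eqref{eq:alln} is Proposition~\ref{prop:explicit}.

By Proposition~\ref{prop:surface},
\[
M(R):=\max_X\sum_{x\in X}(R^p-|x|^p)_+=\frac{p\pi\rho}{p+2}R^{p+2}+2\pi p\gamma R^p+o(R^p).
\]
Choose $R$ with $\pi\rho R^2=n$. Clearly $K_p(n)^p\ge nR^p-M(R)$. Conversely, let $X\subset B(0,R)$ attain $M(R)$ and have $n'$ points. For fixed $0<\delta<1$,
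\[
M(R\pm\delta)\ge M(R)+n'\big((R\pm\delta)^p-R^p\big).
\]
Expanding both sides gives $|n'-n|\le C\delta R+o(R)$, and therefore $n'-n=o(R)$. If $n'<n$, add $n-n'$ equally spaced points of modulus $R+1$. If $n'>n$, remove $n'-n$ points of modulus larger than $R-1$. These exist, since by Lemma~\ref{lem:cell}(a) at most $\pi\rho R^2=n$ points have modulus at most $R-1$. Each point added or removed changes $\sum(R^p-|x|^p)$ by $O(R^{p-1})$. Thus
\begin{equation}\label{eq:dual}
K_p(n)^p=nR^p-M(R)+o(R^p)=\frac{2R^p}{p+2}\big(n-\pi p(p+2)\gamma+o(1)\big).
\end{equation}
This proves \eqref{eq:main} and the first part of \eqref{eq:frob}. Comparison with \eqref{eq:alln} gives $\gamma\le1/(14\sqrt3)$, and the choice $Y=\Lambda$ gives $\gamma\ge0$.

The Fourier transform of $(1-|z|^2)_+$ is $O(|\xi|^{-5/2})$. By Poisson summation, $\sum_{\lambda\in\Lambda}(t-|\lambda|^2)_+=\pi\rho t^2/2+O(t^{3/4})$, uniformly over all lattices. The $n$ points $\lambda_i\in\Lambda$ nearest to the origin therefore satisfy
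\begin{equation}\label{eq:lattice}
\sum_{i=1}^n|\lambda_i|^2=\max_{t\ge0}\Big(nt-\sum_{\lambda\in\Lambda}(t-|\lambda|^2)_+\Big)=\frac{\sqrt3}{4\pi}n^2+O(n^{3/4}).
\end{equation}
This completes Theorem~\ref{thm:main}.

Finally, let $X$ be the spectrum of $A_n$ in Theorem~\ref{thm:structure}. By \eqref{eq:reduce} and \eqref{eq:dual}, $\sum_X(R^p-|x|^p)\ge M(R)-o(R^p)$. The second part of Proposition~\ref{prop:surface} applies.
\end{proof}

\subsection{A Lemma on Voronoi cells}\label{sec:cell}
For a point $x$ of a packing $X$, let $V_x$ be its Voronoi cell and $P_x=V_x\cap B(x,1/\sqrt3)$.

\begin{lemma}\label{lem:cell}
There are a number $m\in[0,1]$ and a set $W_x\subset P_x$ such that:
\begin{enumerate}
\item[(a)] $\rho|W_x|=1$ and $\rho|P_x\setminus W_x|\ge m/5$;
\item[(b)] $\rho\int_{W_x}|z-x|^2\le\frac5{36}$ and $\big|\rho\int_{W_x}(z-x)\big|\le\min\big(\frac1{3000},\frac m{200}\big)$;
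\item[(c)] if $m$ is smaller than an absolute constant, then exactly six other points of $X$ lie within $3/2$ of $x$, and they are within $Cm$ of the six vertices of a regular hexagon of side $1$ centered at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x=0$ and $r=1/\sqrt3$. The bisector of $0$ and a point $x'\in X$ with $0<|x'|<2r$ cuts from $B(0,r)$ an open cap of half--angle $\arccos(|x'|/2r)\le\pi/6$. These caps are disjoint: a common point of two caps would be at distance less than $r$ from three points of $X$, two of which would then be at distance less than $1$. So $P_0$ consists of isosceles triangles with apex $0$, one for each cap, and of circular sectors.

Let $\beta(\varphi)$ be the half--angle of the triangle in direction $\varphi$, with $\beta=0$ on the sectors. Write $\langle\cdot\rangle$ for the mean over $\varphi$ and put $m=\langle1-6\beta/\pi\rangle$. Then
\[
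\rho|P_0|=\langle a(\beta)\rangle,\qquad a(\beta)=\frac{2\pi}{3\sqrt3}\,\frac{\sin2\beta}{2\beta}.
\]
The function $a$ is concave on $[0,\pi/6]$, with $a(0)>6/5$ and $a(\pi/6)=1$. Shrink each triangle and sector towards $0$ by the factor $a(\beta)^{-1/2}$, and let $W_0$ be the union. This gives (a).

A shrunken piece has height (or radius) $h$, where $h^2=\beta\cot\beta/(\pi\rho)$. Integrating piece by piece,
\[
\rho\int_{W_0}|z|^2=\Big\langle\frac{1+\beta\tau(\beta)/3}{2\pi\rho}\Big\rangle,\qquad
\rho\int_{W_0}z=\big\langle b(\beta)e^{i\varphi}\big\rangle,
\]
where $\tau(\beta)=\tan\beta+3\cot\beta-3/\beta$ and $b(\beta)=2h\beta/(3\sin\beta)$. Recall that $\cot\beta=1/\beta-\sum_{k\ge1}c_k\beta^{2k-1}$ with $c_k>0$, and that $\tan\beta=\cot\beta-2\cot2\beta$. Hence $\tau(\beta)=\sum(4^k-4)c_k\beta^{2k-1}$ increases from $0$ to $\tau(\pi/6)=10/\sqrt3-18/\pi<0.044$. The first mean is thus at most its value for $\beta\equiv\pi/6$, which is $5/36$.

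Next, $b'=-b\tau/2$, so $b$ decreases from $2/(3\sqrt{\pi\rho})=0.35002\ldots$ to $\pi/9=0.34906\ldots$, with $|b'|<0.008$. Consequently
\[
0\le b(\beta)-\frac\pi9\le\min\Big(\frac1{1000},\frac{1-6\beta/\pi}{200}\Big).
\]
Since $\langle e^{i\varphi}\rangle=0$ and $\langle(\cos\varphi)_+\rangle=1/\pi$, we obtain (b).

The sectors and the triangles with $\beta\le\pi/12$ fill a total angle $O(m)$, and the other triangles satisfy $\sum(\pi/6-\beta)=O(m)$. For small $m$ there are therefore exactly six of the latter. The corresponding points have modulus $2r\cos\beta=1+O(m)$, and their consecutive arguments differ by $\pi/3+O(m)$. Every $z$ with $1\le|z|\le3/2$ is at distance less than $1$ from one of them. This proves (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:explicit}}\label{sec:explicit}
\begin{proof}
Let $\pi\rho R^2=n$ and $G(z)=R^2-|z|^2$. By Lemma~\ref{lem:cell},
\[
\rho\int_{V_x}G_+\ge G(x)-\frac5{36}-2|x|\min\Big(\frac1{3000},\frac m{200}\Big)+\rho\int_{P_x\setminus W_x}G_+ .
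\]
If $|x|\le R-1$, then $G\ge2R/5$ on $P_x$. The last term is then at least $2Rm/25$, and so $\rho\int_{V_x}G_+\ge G(x)-5/36$. The same bound is trivial if $|x|\ge R$. For $R-1<|x|<R$ it holds up to an error $2R/3000$.

There are at most $16R$ points of this last kind. Indeed $R>1/2$, and the discs of radius $1/2$ around them are disjoint and lie in $\{R-3/2\le|z|\le R+1/2\}$, a set of area at most $4\pi R$. Summing over $X$,
\[
\frac{nR^2}2=\rho\int G_+\ge nR^2-\sum_X|x|^2-\frac{5n}{36}-\frac{32R^2}{3000}.
\]
It remains to note that $nR^2/2=\sqrt3n^2/(4\pi)$ and $\frac5{36}+\frac{32}{3000\pi\rho}<0.142<\frac17$.
\end{proof}

\subsection{A Lemma on the half--plane}
A packing is \emph{saturated} if no point can be added to it. Every packing is contained in a saturated one. For saturated $X$ we have $V_x\subset B(x,1)$. We define the \emph{excess} of $x\in X$ and the \emph{loss} of a function $f$ by
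\[
q(x)=\rho|V_x|-1\ge0,\qquad \ell_X(f,x)=\rho\int_{V_x}f-f(x),
\]
and we put $\ell_X(f,T)=\sum_{x\in X\cap T}\ell_X(f,x)$.

If $q(x)$ is small, Lemma~\ref{lem:cell}(c) applies with $m\le5q(x)$. We then call the six points the \emph{neighbors} of $x$. They determine $V_x$, so $V_x$ differs by an area at most $Cq(x)$ from a regular hexagon of area $1/\rho$ centered at $x$. When $q(x)$ is not small this last statement is trivial. The mean of $|z-x|^2$ over such a hexagon is $5/36$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\ell_X(f,x)=q(x)f(x)+\frac5{144}\Delta f(x)+O\big(q(x)\|\nabla f\|+\|D^3f\|\big),
\end{equation}
with supremum norms over $B(x,1)$. If $f$ is merely $1$--Lipschitz, we still have $\ell_X(f,x)=q(x)f(x)+O(1)$. Put $\mu=5\rho/144$.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0\ge3$ such that the following holds for saturated $X$, $L\ge10$ and $T\subset B(0,3L)$.
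\begin{enumerate}
\item[(a)] The loss $\ell_X(y_+,x)$ is zero if $y(x)\le-1$, is $O(1)$ if $|y(x)|\le C_0$, and is at least $q(x)$ if $y(x)\ge C_0$. In particular $\ell_X(y_+,T)\ge-CL$.
\item[(b)] If $h$ is affine and $|h-y|\le\delta\le1$ on $B(0,4L)$, then
\[
|\ell_X(h_+,T)-\ell_X(y_+,T)|\le C\delta\big(L+|\ell_X(y_+,T)|\big).
\]
\item[(c)] Every lattice $\Lambda$ of orientation $\theta$ satisfies $|\ell_\Lambda(y_+,Q_L)-\mu L|\le r_L(\theta)L$, where the functions $r_L$ are continuous, uniformly bounded, and tend to $0$ almost everywhere as $L\to\infty$.
\item[(d)] We have $0\le g_L\le CL$. For each $\theta$ there are a lattice $\Lambda$ of orientation $\theta$ and a packing $Y$, equal to $\Lambda$ outside the $1$--neighborhood of $Q_L$, such that
\[
\sum_{Y\setminus\Lambda}(y+t)_+-\sum_{\Lambda\setminus Y}(y+t)_+\ge g_L(\theta)-1-C|t|L\qquad(|t|\le1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
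Part (a) follows from \eqref{eq:taylor} and the remark after it, since $X\cap T$ has $O(L)$ points with $|y|\le C_0$. In (b), each of these points contributes $O(\delta)$, and points with $y<-C_0$ contribute nothing. A point with $y>C_0$ contributes $|\ell_X(h-y,x)|\le C\delta q(x)\le C\delta\,\ell_X(y_+,x)$.

For (c), let $H$ be the Voronoi hexagon of $\Lambda$, centered at $0$. The loss at $\lambda\in\Lambda$ is $k(y(\lambda))$, where $k(t)=\rho\int_H(t+y)_+-t_+$. The function $k$ is continuous, vanishes for $|t|\ge1$, and has integral $\rho\int_Hy^2/2=5/144$. Take $\chi\in C_c(\R)$ with integral $1$, and let $\Phi(\Lambda)=\sum_\lambda\chi(\re\lambda)k(\im\lambda)$. Then
\[
\ell_\Lambda(y_+,Q_L)=\int_0^L\Phi(\Lambda-s)\,ds+O(1).
\]
On the torus of lattices of orientation $\theta$, the function $\Phi$ is continuous with mean $\mu$. For all but countably many $\theta$, horizontal translation is an irrational flow on this torus. Its time averages then converge uniformly, by Weyl's equidistribution theorem.

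For (d), take any pair $\Lambda,Y$ from the definition of $g_L(\theta)$ and saturate $Y$. The new points lie within $1$ of $Q_L$. Let $T$ be the $4$--neighborhood of $Q_L$. Points outside $T$ have the same cells in $Y$ and in $\Lambda$, so the left side in (d) equals
\[
\ell_\Lambda((y+t)_+,T)-\ell_Y((y+t)_+,T).
\]
Since $|\ell_\Lambda(y_+,T)|\le CL$, part (a) gives $g_L\le CL$. If the pair was optimal up to $1$, then also $|\ell_Y(y_+,T)|\le CL$, and (b) finishes the proof.
\end{proof}

\subsection{A rigidity Lemma}
We begin with two observations. First, let $v$ be a unit vector, and let $x_j=z+jv+u_j$, $0\le j\le N$, be points of small excess such that $x_{j-1}$ and $x_{j+1}$ are opposite neighbors of $x_j$. If $|u_j|\le M$ and $S=\sum q(x_j)$, then
\begin{gather}
-\tfrac12|u_{j+1}-u_j|^2\le(u_{j+1}-u_j)\cdot v\le Cq(x_j),\label{eq:edge}\\
\sum_{j<N}|u_{j+1}-u_j|^2\le\frac{4M^2}N+CMS.\label{eq:row}
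\end{gather}
Indeed, \eqref{eq:edge} follows from $1\le|x_{j+1}-x_j|\le1+Cq(x_j)$. By Lemma~\ref{lem:cell}(c), $|u_{j+1}-2u_j+u_{j-1}|\le Cq(x_j)$. Hence $|u_{j+1}-u_j|\le2M/N+CS$ for all $j$, and summation by parts gives \eqref{eq:row}.

Second, if two rigid motions differ by at most $\delta$ on the lattice points of a disc $B(w,s)$, $s\ge5$, then they differ by at most $C\delta(1+|z-w|/s)$ at any $z$. Also, if two lattices are $\delta$--close in a disc of radius at least $10$ and $\delta$ is small, then the matching of nearby points preserves adjacency. It is therefore given by a rigid motion which takes one lattice to the other. These facts let us compare approximations on overlapping discs of comparable size, a procedure we call \emph{chaining}.

\begin{lemma}\label{lem:rigid}
There is $\eta_0>0$ with the following property. If $X$ is saturated, $t\ge100$, and the excesses of the points in $B(z,100t)$ have sum at most $\eta\le\eta_0$, then $X$ is $C\eta/t$--close to a lattice in $B(z,t)$.
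\end{lemma}

\begin{proof}
\emph{A chart.} By Lemma~\ref{lem:cell}(c), the Delaunay triangles meeting $B(z,99t)$ are nearly equilateral, and six of them meet at each vertex. Map one of them affinely onto a unit equilateral triangle, preserving orientation, and continue across edges. Since the disc is simply connected, this defines a piecewise affine map on it which sends vertices to a lattice $\Lambda_0$.

On the triangles at a vertex $x$, the derivatives of this map are within $Cq(x)$ of a common rotation. Summing along segments, we see that the derivative stays within $C\eta$ of one rotation on the whole disc. After a rigid motion of $\Lambda_0$, this rotation is the identity and $z$ is fixed. The map is then bi--Lipschitz with constant $1+C\eta$. Its inverse $\phi$ is defined on $B(z,50t)$ and parametrizes $X$ near $z$ by $\Lambda_0$. For discs inside $B(z,50t)$ put
\[
E(w,s)=\min_{\Psi}\ \max_{\lambda\in\Lambda_0\cap B(w,s)}|\Psi\phi(\lambda)-\lambda|,
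\]
where $\Psi$ runs over rigid motions. We know that $E(w,s)\le C\eta s$, and it suffices to prove $E(z,2t)\le C\eta/t$.

\emph{An improvement.} We claim that for $s\ge100$ and $B(w,10s)\subset B(z,50t)$,
\begin{equation}\label{eq:improve}
E(w,s)\le C\eta/s+C\eta E(w,10s).
\end{equation}
Let $u=\Psi\phi-\mathrm{id}$ realize $M=E(w,10s)\le C\eta s$. Apply \eqref{eq:row} to the part in $B(w,10s)$ of each lattice row, in any of the three directions, that meets $B(w,5s)$. On each row the sum of the squared increments of $u$ is at most $C\eta M$. There are $O(s)$ such rows, so \eqref{eq:edge} gives
\[
\sum|(u(\lambda+v)-u(\lambda))\cdot v|\le C\eta+C\eta Ms,
\]
where the sum is over the lattice edges $(\lambda,\lambda+v)$ in $B(w,5s)$. On each lattice triangle, the three terms of this sum control the symmetric gradient of $u$.

The Poincar\'e--Korn inequality \cite[Chapter II]{Temam} states that for $u\in W^{1,1}$ on a disc of radius $s$ there is an affine field $\psi$ with skew--symmetric gradient such that $\|u-\psi\|_{L^1}\le Cs\|Du+Du^T\|_{L^1}$. We use it on $B(w,4s)$. Since $\tilde u=u-\psi$ is affine on each triangle, we get
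\begin{equation}\label{eq:L1}
s^{-2}\sum_{\Lambda_0\cap B(w,3s)}|\tilde u|\le C\eta/s+C\eta M.
\end{equation}
Let $v_1,v_2,v_3$ be unit lattice vectors with sum $0$, and put $\tilde u_k=\tilde u\cdot v_k$, so that $\tilde u_1+\tilde u_2+\tilde u_3=0$. By \eqref{eq:edge}, $\tilde u_k$ can decrease by at most $C\eta M$ along a row of direction $v_k$. For $\lambda\in\Lambda_0\cap B(w,s)$ and integers $1\le a,b\le s$ it follows that
\begin{align*}
\tilde u_1(\lambda)&\le-\tilde u_2(\lambda+av_1)-\tilde u_3(\lambda+av_1)+C\eta M\\
&\le-\tilde u_2(\lambda+av_1-bv_2)-\tilde u_3(\lambda+av_1-bv_3)+C\eta M.
\end{align*}
Averaging over $a,b$ and using \eqref{eq:L1} gives $\tilde u_1(\lambda)\le C\eta/s+C\eta M$. The same holds for $\tilde u_2$ and $\tilde u_3$. As their sum is zero, it holds for $|\tilde u(\lambda)|$ as well.

In particular $|D\psi|\le C(M+\eta/s)/s\le C\eta$. So on $B(w,s)$ the map $\mathrm{id}+\psi$ is within $Cs|D\psi|^2\le C\eta(M+\eta/s)$ of a rigid motion. This proves \eqref{eq:improve}.

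\emph{Absorption.} Let $E^*<\infty$ be the supremum of $sE(w,s)$ over $s\ge100$ and $B(w,20s)\subset B(z,50t)$. If $s\le200$, then $sE(w,s)\le C\eta$. If $s>200$, all pairs $(w',s/2)$ with $w'\in B(w,10s)$ occur in the supremum. Chaining a bounded number of them gives $E(w,10s)\le CE^*/s$. By \eqref{eq:improve}, $E^*\le C\eta+C\eta E^*$. Hence $E^*\le C\eta$ if $\eta_0$ is small.
\end{proof}

\subsection{A comparison Lemma}
For saturated $X$ we define the \emph{local orientation} $\omega:\C\to\C$ by $\omega=e^{6i\arg(x'-x)}$ on $V_x$, where $x'$ is a chosen point of $X\setminus\{x\}$ nearest to $x$. The next lemma assumes nothing about $X$ close to the real axis.

\begin{lemma}\label{lem:compare}
Fix $0<\alpha<\pi/6$, and let $L$ be large and $\eta>0$ small in terms of $\alpha$. Put $c=3/\sin\alpha$, $D=L^{1/3}$ and
\[
U_L=\{z:\ D/2\le y\le3L,\ \min(|z|,|z-L|)\le3cy\}.
\]
Let $X$ be saturated and $\theta\in[\alpha,\pi/3-\alpha]$. If $\sum_{X\cap U_L}q\le\eta$ and $|\omega(iL)-e^{6i\theta}|\le\eta/L$, then
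\[
\ell_X(y_+,Q_L)\ge(\mu-r_L(\theta))L-g_L(\theta)-C_\alpha(\eta L+L^{2/3}).
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $\alpha$. We cut a triangle out of $X$ and insert it into an exact lattice.

\emph{The lattice.} Let $U=\{D\le y\le2L,\ \min(|z|,|z-L|)\le cy\}$. For $z\in U$ we have $B(z,y(z)/2)\subset U_L$, so Lemma~\ref{lem:rigid} applies with $t=y(z)/200$. Each $z\in U$ is joined to $iL$ by a chain of such discs $B(z',y(z')/200)$, with a bounded number of discs at each dyadic height between $y(z)$ and $L$, and with $|z-z'|\le Cy(z')$. The errors form a geometric series. So there is one lattice $\Lambda$ such that
\begin{equation}\label{eq:close}
X\text{ and }\Lambda\text{ are }C\eta/y(z)\text{--close in }B(z,10)\qquad\text{for all }z\in U.
\end{equation}
Taking $z=iL$ shows that $\Lambda$ has orientation $\theta+O(\eta/L)$. We rotate $X$ and $\Lambda$ about $0$ by an angle $O(\eta/L)$ to make the orientation exactly $\theta$, and undo this at the end. Then \eqref{eq:close} holds with $B(z,9)$, and the excesses within distance $9$ of $U$ still have sum at most $\eta$.

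\emph{The triangle.} Let $v_k=e^{i(\theta+(k-1)\pi/3)}$ for $k=1,2,3$. Then $v_2=v_1+v_3$ and $\im v_k\ge\sin\alpha$. For $a\in\Lambda+v_2/2$ consider
\[
\Gamma=\{a-sv_1-tv_3:\ s,t>0\},\qquad T=\Gamma\cap\{y>-2\}.
\]
Choose $a$ so that the other two vertices of the triangle $T$ have real parts in $[1,C]$ and $[L-C,L-1]$. The angle at $a$ is $2\pi/3$, so $y(a)\le L/3$ and $T\subset Q_L$. The part of $\partial\Gamma$ with $y\ge D$ lies in $U$. The sides of $\Gamma$ run midway between lattice rows, so points matched by \eqref{eq:close} lie on the same side of $\partial\Gamma$.

Every lattice edge leaving $\Gamma$ has the form $(\lambda,\lambda+v_k)$ with $\lambda\in\Gamma$. Take such an edge with $y(\lambda)\ge D$. The points $\lambda+jv_k$, $0\le j\le N=\lceil L\rceil$, lie in $U$. They are matched with points $x_j=\lambda+jv_k+u_j$ of $X$, where $|u_j|\le C\eta/y(\lambda)$ and $|u_N|\le C\eta/L$. With $S=\sum q(x_j)$, \eqref{eq:edge} and \eqref{eq:row} give
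\[
u_0\cdot v_k\le\frac{C\eta}L+\frac{C\eta S}{y(\lambda)}.
\]
Call the edge \emph{bad} if $y(\lambda)<LS$. For a suitable $\delta=C\eta/L$, all other such edges satisfy $u_0\cdot v_k\le\delta/2$. For fixed $k$, different edges lie on different rows, because $\Gamma$ is convex. Hence the heights $y(\lambda)$ of all bad edges have sum at most $3\eta L$.

\emph{The competitor.} From $X\cap\Gamma\cap\{y>0\}$ delete the point $x_0$ of each bad edge, and also the $O(D)$ points with $y\le D+1$ that are within $1$ of $\partial\Gamma$. Call the remainder $X'$ and put
\[
Y=(\Lambda\setminus T)\cup(X'-\delta v_2).
\]
Since $\Gamma-\delta v_2\subset\Gamma$, the second set lies in $T\cap\{y>-1\}$. To see that $Y$ is a packing, we only have to compare a point $x\in X'$ within $1$ of $\partial\Gamma$ with a point $\lambda'\in\Lambda\setminus\Gamma$. By \eqref{eq:close}, $x=\lambda+u_0$ with $\lambda\in\Lambda\cap\Gamma$, $y(\lambda)\ge D$ and $u_0$ small. The case $|\lambda'-\lambda|\ge\sqrt3$ is clear. Otherwise $\lambda'=\lambda+v_k$, the edge is not bad, and $v_2\cdot v_k\ge1/2$ gives
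\[
|\lambda'-(x-\delta v_2)|\ge(v_k-u_0+\delta v_2)\cdot v_k\ge1.
\]
So $Y$ competes in the definition of $g_L(\theta)$. The deletions lower $\sum y_+$ by at most $C(\eta L+D^2)$, and the shift lowers it by at most $C\delta L^2$. Therefore
\begin{equation}\label{eq:gain}
\sum_{X\cap T}y_+-\sum_{\Lambda\cap T}y_+\le g_L(\theta)+C(\eta L+D^2).
\end{equation}

\emph{The losses.} Let $\Omega_X$ and $\Omega_\Lambda$ be the unions of the cells of $X\cap T$ and of $\Lambda\cap T$. In $\{y>0\}$ they differ only within distance $1$ of $\partial\Gamma$. By \eqref{eq:close}, near a unit segment of $\partial\Gamma$ at height $y\ge D$ they differ by an area $O(\eta/y)$. Hence the integrals of $y_+$ over $\Omega_X$ and $\Omega_\Lambda$ differ by at most $C(\eta L+D^2)$. Also $\ell_\Lambda(y_+,T)=\ell_\Lambda(y_+,Q_L)+O(1)$. With \eqref{eq:gain} and Lemma~\ref{lem:flat}(c) we obtain
\[
\ell_X(y_+,T)\ge(\mu-r_L(\theta))L-g_L(\theta)-C(\eta L+D^2).
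\]
Now rotate $X$ and $T$ back. The right side is $O(L)$, so by Lemma~\ref{lem:flat}(b) the inequality persists with a larger $C$. We still have $T\subset Q_L$, and $Q_L\setminus T$ contains $O(1)$ points of $X$ with $-1<y<C_0$. Lemma~\ref{lem:flat}(a) gives $\ell_X(y_+,Q_L)\ge\ell_X(y_+,T)-C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:surface}}\label{sec:surface}
\begin{proof}
Write $f=f_R$ and $d(z)=R-|z|$, and let $\langle\cdot\rangle$ now denote the mean over $\theta\in[0,\pi/3]$. For $|a|=R$, the \emph{coordinates at $a$} are given by the rigid motion that sends $a$ to $0$ and the inner normal to $i$. In these coordinates $d-y$ and $f-y_+$ tend to $0$ uniformly on bounded sets as $R\to\infty$. The orientation of a fixed lattice, read in the coordinates at $a$, is uniformly distributed as $a$ runs over the circle.

\emph{Step 1: the lower bound.} Averaging over translations, we find a lattice $\Lambda$ with $\sum_\Lambda f\ge\rho\int f$. Fix $0<\delta<1$ and large numbers $N,L$. Let $\Theta$ be the open set of those $\theta$ for which any two lattices of orientation $\theta$ differ by a translation $s+w$ with $0\le s\le N$ and $|w|<\delta$. Irrational flows are minimal, so $\langle1_\Theta\rangle\to1$ as $N\to\infty$.

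Place $\lfloor2\pi R/(L+N+10)\rfloor$ equally spaced points $a_j$ on the circle, and let $\theta_j$ be the orientation of $\Lambda$ at $a_j$. After a common rotation of the $a_j$, the mean of the numbers $(1_\Theta g_L)(\theta_j)$ is at least $\langle1_\Theta g_L\rangle$. Whenever $\theta_j\in\Theta$, take the pair from Lemma~\ref{lem:flat}(d) in the coordinates at $a_j$. Translate it by some $s+w$ as above so that its lattice becomes $\Lambda$, and modify $\Lambda$ accordingly. For large $R$ the modified regions are at mutual distance larger than $1$, so the result is a packing. Thus
\[
\liminf_{R\to\infty}\frac{F(R)-\rho\int f}{2\pi R}\ge\frac{\langle g_L\rangle-CL(1-\langle1_\Theta\rangle)-1-C\delta L}{L+N+10}.
\]
Let $L\to\infty$ along a sequence realizing $\gamma$, then $N\to\infty$, then $\delta\to0$. The left side is at least $\gamma$.

\emph{Step 2: the interior.} For the upper bound we prove a stronger statement. Given $\zeta>0$, there is $L_\zeta$ such that, for all large $R$, every saturated $X$ with $\sum_Xf\ge\rho\int f-R$ satisfies
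\begin{equation}\label{eq:upper}
\sum_Xf+\frac1{2p}\sum_{d(x)>L_\zeta}d(x)q(x)\le\rho\int f+(2\pi\gamma+\zeta)R.
\end{equation}
On $B(0,R)\setminus\{0\}$ we have $f\ge d/p$, $|\nabla f|\le1$, $|D^3f|\le CR^{1-p}|z|^{p-3}$ and $\int|\Delta f|=2\pi R$. Let $L$ be fixed and larger than a constant depending on $p$. We sum \eqref{eq:taylor} over the points with $d(x)>L$ and $|x|\ge2$, and use the Lipschitz estimate for $|x|<2$. The terms $\|D^3f\|$ add up to $O(\log R)$, and $|\Delta f(x)|\le\rho\int_{V_x}|\Delta f|+C\|D^3f\|$. This gives
\begin{equation}\label{eq:bulk}
\rho\int f-\sum_Xf\ge\sum_{d(x)\le L}\ell_X(f,x)+\frac1{2p}\sum_{d(x)>L}d(x)q(x)-2\pi\mu R-o(R).
\end{equation}
The first sum on the right has $O(LR)$ nonzero terms, each at least $-C$. Using one fixed value of $L$, we conclude that
\begin{equation}\label{eq:budget}
\sum_{d(x)>0}d(x)q(x)\le CR.
\end{equation}

\emph{Step 3: the choice of scale.} Fix $\alpha$ and $\eta$ as in Lemma~\ref{lem:compare}, and large numbers $L_1<\dots<L_J$ with $L_{j+1}^{1/3}>3L_j^2$. By \eqref{eq:budget}, one of them, say $L$, satisfies
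\begin{equation}\label{eq:scale}
\sum_{L^{1/3}/3\le d(x)\le L^2}d(x)q(x)\le\frac{CR}J.
\end{equation}
Let $U_L(a)$ and $Q_L(a)$ be the sets $U_L$ and $Q_L$ in the coordinates at $a$. A point $x$ belongs to $U_L(a)$ only if it occurs in \eqref{eq:scale}, and then for a set of $a$ of length at most $C_\alpha d(x)$. Hence, with $da$ denoting arc length,
\begin{equation}\label{eq:cones}
\int_{|a|=R}\ \sum_{X\cap U_L(a)}q\ \,da\le\frac{C_\alpha R}J.
\end{equation}

The jump of $\omega$ between adjacent cells $V_x$ and $V_{x'}$ is at most $C(q(x)+q(x'))$. This follows from Lemma~\ref{lem:cell}(c) if both excesses are small, and from $|\omega|=1$ otherwise. By the trace and Poincar\'e inequalities \cite[Chapter 3]{AFP}, a function of bounded variation on a disc differs from its mean, in $L^1$ of the boundary circle, by at most $C$ times its total variation. By scaling, $C$ does not depend on the radius. With \eqref{eq:budget} and \eqref{eq:scale} we get a constant $\omega_0$ such that
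\begin{equation}\label{eq:trace}
\int_{|z|=R-L}|\omega-\omega_0|\le C\sum_{d(x)>L-1}q(x)\le\frac{CR}L\Big(\frac1J+\frac1L\Big).
\end{equation}
Doubling $C$, we may assume $|\omega_0|=1$. In the coordinates at $a$, the orientation $\omega_0$ becomes $e^{6i\theta(a)}$, with $\theta(a)$ uniformly distributed in $[0,\pi/3]$.

Let $J$ and $L_1$ be large in terms of $\alpha$ and $\eta$. By \eqref{eq:cones}, \eqref{eq:trace} and Markov's inequality, the hypotheses of Lemma~\ref{lem:compare} hold in the coordinates at $a$, with $\theta=\theta(a)$, for all $a$ outside a set of length $(12\alpha+\eta)R$.

\emph{Step 4: the edge.} The length of $\{a:x\in Q_L(a)\}$ is at most $L+o(1)$. It equals $L+o(1)$ if $|d(x)|\le L-1$, and it vanishes if $d(x)>L$. Moreover $\ell_X(f,x)=0$ if $d(x)\le-1$, and $\ell_X(f,x)\ge-o(1)$ if $L-1\le d(x)\le L$. Therefore
\[
\sum_{d(x)\le L}\ell_X(f,x)\ge\frac1L\int_{|a|=R}\ell_X(y_+,Q_L(a))\,da-o(R),
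\]
where $y$ refers to the coordinates at $a$. For the exceptional $a$ we use Lemma~\ref{lem:flat}(a), whose constant does not depend on $\alpha$. For all other $a$ we use Lemma~\ref{lem:compare}. The right side is then at least
\[
2\pi R\Big(\mu-\langle r_L\rangle-\frac{\langle g_L\rangle}L-C\alpha-C_\alpha(\eta+L^{-1/3})\Big)-o(R).
\]
Inserted in \eqref{eq:bulk}, the terms containing $\mu$ cancel. Recall that $\langle r_L\rangle\to0$ and $\limsup\langle g_L\rangle/L=\gamma$. Choosing first $\alpha$, then $\eta$, and then $J$ and $L_1$, we obtain \eqref{eq:upper} with $L_\zeta=L_J$. Applied to a saturated maximizer and combined with Step 1, this proves the formula for $F(R)$.

\emph{Step 5: almost maximizers.} Let $\sum_{X_R}f\ge F(R)-o(R)$, and extend $X_R$ to a saturated packing $X$. The added points contribute $o(R)$ to the sum. Since $f\ge\varepsilon R/(2p)$ on $B(0,(1-\varepsilon/2)R)$, for large $R$ none of them lies in this disc. By \eqref{eq:upper}, in which $\zeta$ is arbitrary, the total excess in this disc tends to $0$. Apply Lemma~\ref{lem:rigid} with $t=\varepsilon R/200$ to $O_\varepsilon(1)$ overlapping discs that cover $B(0,(1-\varepsilon)R)$. Chaining gives a single lattice that is $o(1/R)$--close to $X_R$ there.
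\end{proof}

\end{document}
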